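\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cay}{\mathsf{Cay}}

\title{Learnability Without VC-like Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

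\begin{document}

\begin{abstract}
The VC dimension traces the difficulty of binary classification to patterns of a fixed size. Parameters of the same kind have been sought for adversarially robust learning, for realizable regression and for distribution learning. We prove that there are none. No dimension that is defined by first-order sentences, or witnessed by subclasses of bounded size, characterizes learnability in any of these tasks, even if it is scale-sensitive. The same holds for multiclass learning and for expectation maximization (EMX).

Our second result locates the obstruction in finite classes, where set theory plays no role. For every $q$ and $n$, we construct two finite classes that satisfy the same sentences with $q$ quantifiers. The sample complexity of one is bounded independently of $q$ and $n$, and the other requires $n$ examples.

The proofs start from the discovery of Brukhim, Carmon, Dinur, Moran and Yehudayoff (2022) that hyperbolic coset complexes give hard classes that contain no square. We use complexes in which every small part is tree-like, and we hide them inside larger complexes that first-order logic cannot tell from trees.
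\end{abstract}

\maketitle

\section{Introduction}

A binary class that requires many examples must shatter a large set \citep{behw}. Shattering $d$ points is a very concrete property. It is demonstrated by $2^d$ concepts, however large the class is, and it is expressed by a single sentence about points and concepts. The Natarajan dimension for a bounded number of labels \citep{nat} and the fat-shattering dimension for agnostic regression \citep{abch} have the same two features.

For several basic tasks, no such parameter has been found. In realizable regression, \citet{simon} showed that a scaled Natarajan dimension must be finite for learning to be possible. In adversarially robust learning, \citet{mhs19} asked for a parameter that characterizes learnability, and introduced the robust shattering dimension. Both tasks were later characterized through orientations of one-inclusion graphs \citep{mhs22,attias}. These characterizations quantify over graphs of unbounded size, and they leave open whether a shattering condition could do the job. In distribution learning, finding an analog of the VC dimension is a long-standing problem \citep{diak}.

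To show that a dimension does not exist, one must first say what a dimension is. \citet{bhmsy} required that ``the dimension is at least $d$'' be expressed by a formula whose quantifiers range over the domain and the class. They ruled out such dimensions for expectation maximization (EMX) by finding an uncountable class whose learnability is independent of ZFC. Independence results are now also known for proper multiclass learning \citep{asilis} and for deterministic proper learning from positive examples \citep{bmm}.

Other impossibility results use infinite classes in other ways. \citet{lechner} ruled out scale-free dimensions for distribution learning, by means of classes with arbitrarily slow rates. Their argument leaves room for a scale-sensitive dimension. \citet{hmpsw} ruled out scale-sensitive dimensions for learning from demonstrations with infinite sets of correct answers, where finite subclasses do not determine learnability. Outside the i.i.d.\ setting, \citet{bandit} proved an impossibility result for bandits that applies to finite classes.

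Our starting point is the work of \citet{bcdmy}. They proved that multiclass learnability is characterized by the DS dimension of \citet{ds}, which is defined through finite \emph{pseudo-cubes}; the optimal rates were found by \citet{pab}. They also observed that pseudo-cubes are colored simplicial complexes, and turned the hyperbolic complexes of \citet{js03} into pseudo-cubes with Natarajan dimension one. This eliminates one candidate pattern, the Boolean cube. Relatedly, \citet{glu} showed that the DS dimension is not a distinguisher in the sense of \citet{bchl}. We show that the geometric idea eliminates all candidates at once, and in tasks well beyond multiclass learning.

\subsection{Results}

We study five tasks: robust learning, realizable regression, distribution learning, EMX and multiclass learning. We call a dimension \emph{VC-like} if the statements ``the dimension at scale $s$ is at least $d$'' are all first-order sentences, or are all witnessed by subclasses whose size is bounded in terms of $s$ and $d$. Either property is enough. Section~\ref{sec:defs} has the formal definitions.

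\begin{atheorem}[Learnability $\not\equiv$ Finite VC-like Dimension]\label{thm:A}
In each of the five tasks, no VC-like dimension characterizes learnability.
\end{atheorem}

The classes in Theorem~\ref{thm:A} are countable. One may still hope for a dimension that gives upper and lower bounds, however loose, on the sample complexity of finite classes. This is impossible as well.

\begin{atheorem}[Finite Classes Suffice]\label{thm:B}
In each of the five tasks, no VC-like dimension controls the sample complexity of finite problems.
\end{atheorem}

Two constructions stand behind these theorems. Let $m_P(\eps)$ be the number of examples needed for expected loss $\eps$ in a problem $P$. Call $P$ \emph{easy} if
\[
m_P(\eps)\le C\eps^{-2}\log(2/\eps)\qquad\text{for all }\eps\in(0,1),
\]
where $C$ is the absolute constant provided by Proposition~\ref{prop:easy}. In all tasks but EMX, our easy problems even satisfy $m_P(\eps)\le 1/\eps$.

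\begin{theorem}\label{thm:local}
For each task and all $n,k$, there is a finite problem $P$ with $m_P(1/10)\ge n$ such that every $k$ members of its class belong to an easy subproblem.
\end{theorem}

\begin{theorem}\label{thm:twins}
For each task and all $n,q$, there are finite problems $P,P'$ that satisfy the same sentences with at most $q$ quantifiers,\footnote{In regression, sentences may use margins from any finite set that is fixed in advance.} such that $m_P(1/10)\ge n$ and $P'$ is easy.
\end{theorem}

Theorem~\ref{thm:local} is an application of complexes that are known in geometric group theory \citep{js06} and in logic \citep{otto}. Theorem~\ref{thm:twins} is the main technical contribution. For EMX, it gives an analog of the no-dimension theorem of \citet{bhmsy} that involves only finite families. For multiclass learning, it shows that the quantifier ``there is a finite pseudo-cube'' in the DS dimension cannot be traded for any number of quantifiers over points and concepts, even approximately.

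\begin{remark}
Dimensions with bounded witnesses may inspect the labels in any way. First-order dimensions are limited to the tests listed in Section~\ref{sec:dims}. In particular, we do not treat dimensions without bounded witnesses that use an exact order on the labels or counting quantifiers. We also obtain no useful bound on the size of the problems in Theorem~\ref{thm:twins}.
\end{remark}

\subsection{Roadmap}

Section~\ref{sec:defs} defines the tasks and the dimensions. Section~\ref{sec:cliques} translates all five tasks into one question about cliques in a colored graph: chordal graphs are easy, and pseudo-cubes are hard. Section~\ref{sec:holes} builds pseudo-cubes that are locally chordal, and proves Theorem~\ref{thm:local}. Section~\ref{sec:hide} hides them from first-order logic, and proves Theorem~\ref{thm:twins}. Section~\ref{sec:final} deduces Theorems~\ref{thm:A} and~\ref{thm:B}. The proofs are self-contained except for textbook facts.

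\section{Tasks and Dimensions}\label{sec:defs}

\subsection{Five Tasks}

A \emph{problem} has a countable domain $\X$ and a non-empty countable class $\cH$. The learner receives i.i.d.\ examples from an unknown admissible distribution $\D$. The task determines which distributions are admissible and what the loss is.

\begin{description}
\item[Multiclass learning] Here $\cH\subseteq\Y^\X$, and examples have the form $(x,h(x))$ for some $h\in\cH$. The loss of $f:\X\to\Y$ is $\Pr[f(x)\ne h(x)]$.
\item[Realizable regression] The same, with $\Y=[0,1]$ and loss $\mathbb E|f(x)-h(x)|$.
\item[Robust learning] Here $\cH\subseteq\{0,1\}^\X$, and the problem includes a perturbation set $\U(x)\subseteq\X$ containing $x$, for each $x$. The loss of $f$ is $\Pr_{(x,y)\sim\D}[\exists z\in\U(x):f(z)\neq y]$. A distribution is admissible if some $h\in\cH$ has loss zero.
\item[Distribution learning] Here $\cH$ is a set of distributions on $\X$, and $\D\in\cH$. The output is a distribution, and its loss is its total variation distance from~$\D$.
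\item[EMX] Here $\cH$ is a family of subsets of $\X$, and $\D$ is arbitrary. The output is a set $f\in\cH$, and its loss is $\sup_{h\in\cH}\D(h)-\D(f)$.
\end{description}

The sample complexity $m_P(\eps)$ is the least $m$ for which some learner, possibly randomized, has expected loss at most $\eps$ from $m$ examples on every admissible $\D$. The problem is \emph{learnable} if $m_P(\eps)<\infty$ for all $\eps>0$. By Markov's inequality, this agrees with the usual PAC definition. A problem is \emph{finite} if $\X$ and $\cH$ are. A \emph{subproblem} replaces $\cH$ by a non-empty subclass and keeps everything else.

\subsection{VC-like Dimensions}\label{sec:dims}

A \emph{dimension} for a task assigns a value $\dim_s(P)\in\{0,1,\ldots,\infty\}$ to every problem $P$ and scale $s\in\{1,2,\ldots\}$. One can think of $s$ as the inverse of a margin. Scale-free dimensions ignore $s$.

\begin{definition}[Characterization]
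A dimension \emph{characterizes learnability} if a problem $P$ is learnable exactly when $\dim_s(P)<\infty$ for all $s$. It \emph{controls the sample complexity of finite problems} if for every family $\mathcal F$ of finite problems,
\[
\forall \eps>0\ \ \sup_{P\in\mathcal F}m_P(\eps)<\infty
\qquad\Longleftrightarrow\qquad
\forall s\ \ \sup_{P\in\mathcal F}\dim_s(P)<\infty .
\]
\end{definition}

The second requirement is mild. It permits an arbitrary gap between the upper and lower bounds.

\begin{definition}[Bounded Witnesses]
A dimension has \emph{bounded witnesses} if for all $s,d$ there is $k(s,d)$ such that $\dim_s(P)\ge d$ exactly when some subproblem $P_0$ with at most $k(s,d)$ members has $\dim_s(P_0)\ge d$.
\end{definition}

Such a dimension cannot decrease when members are added to the class.

A \emph{sentence} is built from \emph{tests} by Boolean connectives and by quantifiers over $\X$ and over $\cH$. Equality of points and equality of members are always tests. The other tests depend on the task.
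\begin{itemize}
\item[--] Multiclass learning: $h(x)=h'(x')$.
\item[--] Regression: $h(x)=h'(x')$, and $h(x)\ge h'(x')+\gamma$ for a constant \emph{margin} $\gamma>0$.
\item[--] Robust learning: $h(x)=1$ and $x'\in\U(x)$.
\item[--] EMX: $x\in h$.
\item[--] Distribution learning: any condition on finitely many distributions and points that ignores all other points outside the supports, and is invariant under renaming points. Examples are $h(x)>h'(x)$ and inequalities between total variation, Hellinger or Kullback--Leibler distances.
\end{itemize}

\begin{definition}[First-order Dimension]
A dimension is \emph{first-order} if for all $s,d$ there is a sentence that holds in $P$ exactly when $\dim_s(P)\ge d$. In regression, each scale may use finitely many margins. A dimension is \emph{VC-like} if it is first-order or has bounded witnesses.
\end{definition}

\begin{example}
The $\gamma$-fat-shattering dimension is at least $d$ when
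\[
\exists x_1,\ldots,x_d\ \ \exists (h_I)_{I\subseteq[d]}\quad\bigwedge_{I,J}\ \bigwedge_{i\in I\setminus J} h_I(x_i)\ge h_J(x_i)+2\gamma .
\]
So it is first-order, and it has witnesses of size $2^d$. The Natarajan and Graph dimensions and their scaled versions, the Littlestone dimension, the robust shattering dimension, the VC dimension of the Yatracos class and packing numbers in total variation also have both properties. The pseudo-dimension and all the dimensions of \citet{bchl} have bounded witnesses. The teaching dimension is first-order, with alternating quantifiers.
\end{example}

The DS dimension has finite witnesses, but its definition puts no bound on their size. This is why Theorem~\ref{thm:A} is consistent with the known characterizations.

\section{Learning Cliques}\label{sec:cliques}

This section replaces learning problems by graphs. It adapts the dictionary between classes and colored complexes of \citet{bcdmy}, and extends it to the other four tasks.

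\subsection{From Graphs to Problems}

An \emph{$n$-graph} is a graph in which every vertex $v$ has a color in $[n]$ and a \emph{mark} $b(v)\in\{0,1\}$, and adjacent vertices have different colors. A \emph{facet} is a clique of size $n$. The empty set counts as a clique.

A \emph{system} $W=(W_n)$ is a disjoint union of countable $n$-graphs $W_n$, called \emph{pieces}, over some set of indices $n\ge2$. Each piece has a facet, and colors of different pieces are regarded as different. A single $n$-graph is a system with one piece. Let $V$ be the vertex set of $W$. For each task we define a problem $P(W)$ by attaching an object $h_\sigma$ to every clique $\sigma$.

\begin{description}
\item[Multiclass learning] The domain is the set of colors. The label $h_\sigma(i)$ is the vertex of $\sigma$ with color $i$, or $\star$ if there is none.
\item[Regression] Fix $\theta\in(0.8,0.9)$. Compose the multiclass concepts with an injective map $\rho$ such that $\rho(\star)=0$ and $0<\rho(v)-\theta b(v)<0.05$.
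\item[Robust learning] The domain consists of $V$, two points $o_0,o_1$, and a point $z_{uv}$ for every two vertices of the same color with $b(u)=0$ and $b(v)=1$. For $v\in V$, the set $\U(v)$ consists of $v$, $o_{b(v)}$, and all points $z$ that have $v$ as an index. All other perturbation sets equal $\X$. Put $h_\sigma(o_b)=b$, let $h_\sigma(v)=b(v)$ iff $v\in\sigma$, and let $h_\sigma(z_{uv})=1$ iff $v\in\sigma$.
\item[Distribution learning] The domain is $V$, and $h_\sigma$ is uniform on $\sigma\ne\emptyset$.
\item[EMX] The domain is $V$, and $h_\sigma=\sigma$.
\end{description}
The class consists of $h_\sigma$ for all facets $\sigma$, except in EMX, where it consists of all cliques. For $Z\subseteq V$, the subproblem $P(W,Z)$ keeps the members with $\sigma\subseteq Z$. We use it only when there is such a member.

In robust learning, $h_\sigma$ is constant on $\U(x)$ exactly when $x\in\sigma$, and the constant is $b(x)$. So in all tasks but EMX, an example either reveals a vertex of the target facet or carries the label $\star$.

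\subsection{Chordal Graphs are Easy}

A \emph{hole} is an induced cycle of length at least four. A graph is \emph{chordal} if it has no holes. Chordal graphs play the role of trees in our story.

A set $K$ of vertices is \emph{closed} if no two distinct non-adjacent vertices of $K$ are joined by a path whose inner vertices lie outside $K$. Equivalently, for each component of the graph without $K$, its neighbors in $K$ form a clique. The next lemma is classical \citep{dirac,halin}. We include a proof because we need it for infinite graphs.

\begin{lemma}[Building a Chordal Graph]\label{lem:order}
Let $M$ be a chordal $n$-graph.
\begin{enumerate}
\item If $K$ is closed, the vertices outside $K$ can be well-ordered so that for each of them, its neighbors that are earlier or in $K$ form a clique.
\item Every finite set is contained in a finite closed set.
\end{enumerate}
\end{lemma}

\begin{proof}
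(1) Let $D$ be a component of $M-K$, and let $\sigma$ be the clique of its neighbors in $K$. Choose $w\in D$ with the most neighbors in $\sigma$. Suppose that some $u\in\sigma$ is not adjacent to $w$. Take a shortest path $w=w_0,\ldots,w_l$ in $D$ to a neighbor of $u$. If $v\in\sigma$ is adjacent to $w$ but not to $w_l$, and $w_j$ is its last neighbor on the path, then $v,w_j,\ldots,w_l,u$ is a hole. So $w_l$ has more neighbors in $\sigma$ than $w$, a contradiction.

Hence $\sigma\cup\{w\}$ is a clique. It contains the outside neighbors of every component of $D-w$, so $K\cup\{w\}$ is closed. Increasing unions of closed sets are closed, and transfinite recursion gives the order.

(2) Take the order for $K=\emptyset$, and close the given set under taking earlier neighbors. The result $L$ is finite by K\H{o}nig's lemma. If $L$ is not closed, a shortest offending path is induced. Consider its latest vertex. It is not an inner vertex, because its earlier neighbors are adjacent to each other. It is not an endpoint, because earlier neighbors of endpoints lie in $L$.
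\end{proof}

\begin{prop}[Chordal $\Rightarrow$ Easy]\label{prop:easy}
If $Z$ induces a chordal graph, then $P(W,Z)$ is easy. If $Z$ induces a chordal graph after finitely many finite pieces are removed, then $P(W,Z)$ is learnable.
\end{prop}

\begin{proof}
Order $Z$ within each piece by Lemma~\ref{lem:order}. Let $\tau_v$ be the clique formed by $v$ and its earlier neighbors in $Z$. If $v$ lies in a clique $\sigma\subseteq Z$, then $\tau_v$ contains all vertices of $\sigma$ that precede $v$.

Consider any task but EMX. The learner finds the latest vertex $v$ among its $m$ examples and outputs $h_\tau$ for $\tau=\tau_v$. If it sees no vertex, it takes $\tau=\emptyset$. Its loss is at most the probability that a fresh example is a vertex outside $\tau$. In distribution learning, this uses that $\tau$ is no larger than the target facet. Such a vertex is strictly later than all vertices in the sample. By symmetry, the expected loss is at most $1/(m+1)$.

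In EMX, use $m$ examples to list as candidates $\emptyset$ and the cliques $\tau_v$ of the sampled $v\in Z$. By the same symmetry, for every clique $\sigma\subseteq Z$ the best candidate has expected mass at least $\D(\sigma)-1/(m+1)$. Use $m$ more examples to select the candidate with the largest empirical mass. By Hoeffding's inequality, the selection loses $O(\sqrt{\log(2m)/m})$ in expectation. This proves the first claim.

For the second claim, let $F$ be the number of removed vertices. In EMX, add all cliques of $Z$ in the removed pieces to the candidates. In the other tasks, if the sample contains a removed vertex, let $\tau$ be the set of sampled vertices. For a target in a removed piece, a fresh example is an unseen vertex with probability at most $F/(m+1)$.
\end{proof}

\subsection{Pseudo-cubes are Hard}

\begin{definition}[Balanced Pseudo-cube]
A \emph{balanced pseudo-cube} in an $n$-graph is a finite non-empty set $Q$ of facets with the following property. For each $i\in[n]$, some permutation of $Q$ changes, in every facet, only the vertex of color $i$, and replaces it by a vertex with the opposite mark.
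\end{definition}

The corresponding multiclass concepts form an $n$-dimensional pseudo-cube in the sense of \citet{bcdmy}.

\begin{prop}[Pseudo-cube $\Rightarrow$ Hard]\label{prop:hard}
If $Z$ contains the vertices of a balanced pseudo-cube $Q$ in $W_n$, then $m_{P(W,Z)}(1/10)>n/4$.
\end{prop}

\begin{proof}
Draw $\sigma\in Q$ uniformly, and let the examples be uniform over its vertices $v_1,\ldots,v_n$, indexed by color. Condition on a sample of size $m\le n/4$ and on the learner's coins. If color $i$ was not seen, the $i$'th permutation preserves the conditioning. So $b(v_i)$ is a uniform bit. Any list of guesses for the $n$ marks is therefore wrong on at least a $3/8$ fraction of them in expectation.

An output $f$ yields such guesses. In multiclass learning and EMX, guess the mark of the vertex that $f$ offers for color $i$. In regression, guess $1$ iff $f(i)>\theta/2$. In robust learning, the points $z_{uv}$ ensure that all vertices of color $i$ on which $f$ is robustly correct have the same mark; guess that mark. When a guess is undefined, choose it arbitrarily. Each wrong guess contributes at least $1/(3n)$ to the loss, so the expected loss is at least $1/8$.

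In distribution learning, the loss is $1-\sum_i\min\{1/n,f(v_i)\}$. For an unseen color $i$, the expectation of $f(v_i)$ is at most half the mass that $f$ gives to color $i$. The expected loss is thus at least $1/2-m/n\ge1/4$.
\end{proof}

\subsection{Similar Graphs Give Similar Problems}

In each round of the Ehrenfeucht--Fra\"iss\'e game on two structures, Spoiler picks an element of one structure and Duplicator picks an element of the other. Duplicator wins if the chosen pairs form a partial isomorphism. Write $M\equiv_rM'$ if she can win the $r$-round game. For $n$-graphs, the relations are adjacency, colors and marks.

\begin{fact}[See \citealp{libkin}]\label{fact:ef}
If $M\equiv_rM'$, then $M$ and $M'$ satisfy the same sentences of quantifier depth at most $r$. For a finite relational vocabulary, the converse holds, and there are finitely many such sentences up to equivalence.
\end{fact}

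Regression requires some care in choosing $\rho$. Fix a finite set $\Lambda$ of margins with $\theta\notin\Lambda$. Suppose that finitely many finite pieces are \emph{frozen}, meaning that their values are already chosen. Take $\eta\in(0,0.05)$ smaller than $\gamma$ and $|\gamma-\theta|$ for all $\gamma\in\Lambda$. Take it so small that $(0,\eta)\cup(\theta,\theta+\eta)$ contains no frozen value, and no frozen value plus or minus a margin. Call the other values \emph{narrow} if they lie in these two intervals. A test with a margin from $\Lambda$ then sees a narrow value only through the mark of its vertex.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $W,W'$ be systems with the same indices such that $W_n\equiv_{nq}W'_n$ for all $n$. In regression, assume that the frozen pieces and their values are the same in both, and that all other values are narrow. Then $P(W)$ and $P(W')$ satisfy the same sentences with at most $q$ quantifiers and margins in $\Lambda$.
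\end{lemma}

\begin{proof}
We give a strategy for the $q$-round game on the problems. Duplicator copies Spoiler's move if it is a color, one of $o_0,o_1$, or an object of a frozen piece. Every other point or member is specified by at most $n$ vertices of one piece $W_n$ or $W'_n$. She feeds these vertices to her strategy for that piece, and plays the object of the same kind that its answers specify.

At the end, she has a bijection between the vertices involved that preserves colors, marks and membership in the chosen cliques, and fixes frozen vertices. Every test is determined by this data.
\end{proof}

\section{Pseudo-cubes Without Short Holes}\label{sec:holes}

\subsection{Outline}

The complexes used by \citet{bcdmy} have no holes of length four. We need to exclude all short holes.

\begin{prop}\label{prop:girth}
For all $n\ge2$ and $\ell\ge4$, there is a finite $n$-graph that contains a balanced pseudo-cube and has no hole of length at most $\ell$.
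\end{prop}

For $n=2$, a long cycle whose length is divisible by four will do. Complexes without short holes in every dimension were constructed by \citet{js06}. The proof below is a version of the elementary construction of acyclic groups by \citet{otto}, and we claim no novelty for it.

The vertices will be cosets in a finite group, as in \citet{bcdmy}. A hole is then a ring of cosets, and walking around it spells a word that equals $1$. Cut the ring open into a chain. If the group acts on this chain, the word must fix its starting point, although it leads from one end to the other. It therefore suffices to build a group that acts on all its own short chains.

\subsection{Chains}

Let $\Gamma$ be a finite group generated by involutions $a_1,\ldots,a_n$, with a homomorphism onto $\mathbb Z_2^n$ that sends $a_i$ to the $i$'th unit vector. For $\alpha\subseteq[n]$, let $\Gamma_\alpha=\langle a_i:i\in\alpha\rangle$. Let $\Cay(\alpha)$ be the graph on $\Gamma_\alpha$ with an edge $\{x,xa_i\}$ labeled $i$ for every $x$ and $i\in\alpha$. An \emph{$\alpha$-component} of a labeled graph is a connected component with respect to the edges labeled in $\alpha$. In a Cayley graph, these components are left cosets.

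A \emph{chain} with types $\beta_1,\ldots,\beta_r$ is a union of labeled graphs $C_j\cong\Cay(\beta_j)$ such that $C_j\cap C_{j+1}$ is a single $(\beta_j\cap\beta_{j+1})$-component of both, and non-consecutive $C_j$'s are disjoint. All chains have length $r\le\ell$. Each vertex of a chain meets at most one edge of each label. So words act on chains: the letter $a_i$ moves a vertex along its $i$-edge, and fixes it if there is no such edge.

Call $\Gamma$ \emph{good for $\alpha$} if every word over $\alpha$ that equals $1$ in $\Gamma$ acts trivially on every chain whose types are proper subsets of $\alpha$.

\begin{lemma}\label{lem:cap}
If $\Gamma$ is good for $\alpha$, then $\Gamma_\beta\cap\Gamma_{\beta'}=\Gamma_{\beta\cap\beta'}$ for all $\beta,\beta'\subseteq\alpha$.
\end{lemma}

\begin{proof}
We may assume that $\beta,\beta'\ne\alpha$. Glue $\Cay(\beta)$ and $\Cay(\beta')$ along $\Cay(\beta\cap\beta')$. If a word over $\beta$ and a word over $\beta'$ are equal in $\Gamma$, they move the identity to the same vertex of this chain. That vertex lies in both parts, and so in $\Gamma_{\beta\cap\beta'}$.
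\end{proof}

\begin{lemma}\label{lem:good}
There is a finite group $\Gamma$ as above that is good for every $\alpha\subseteq[n]$.
\end{lemma}

\begin{proof}
The group $\mathbb Z_2^n$ is good for $\emptyset$. Assume that $\Gamma$ is good for all sets of size at most $k$. Take the disjoint union of $\Cay([n])$ and one copy of each chain whose types have size at most $k$. Let $\Gamma'$ be the permutation group that the letters generate on this finite graph. It maps onto $\Gamma$.

We claim that if $|\alpha|\le k$, then a word over $\alpha$ that equals $1$ in $\Gamma$ also equals $1$ in $\Gamma'$. It suffices to check that it acts trivially on each $\alpha$-component $D$ of each of the chains. Call the $(\alpha\cap\beta_j)$-components of $C_j$ \emph{blocks}. The graph $D$ is a union of blocks. If one of them has $\alpha\subseteq\beta_j$, then it is all of $D$. In this case $D\cong\Cay(\alpha)$, and the claim holds.

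Otherwise, consider a block of $C_j$ that meets $C_{j+1}$. Inside $C_j$, the shared vertices are the intersection of a coset of $\Gamma_{\alpha\cap\beta_j}$ with a coset of $\Gamma_{\beta_j\cap\beta_{j+1}}$. By Lemma~\ref{lem:cap} applied to $\beta_j$, they form a single $(\alpha\cap\beta_j\cap\beta_{j+1})$-component. This component lies in one block of $C_{j+1}$. The same holds for $C_{j-1}$. So each block meets at most one block on either side, and the blocks of $D$ form a chain. Its types are proper subsets of $\alpha$, and the claim follows because $\Gamma$ is good for $\alpha$.

Thus $\Gamma$ and $\Gamma'$ have the same graphs $\Cay(\alpha)$ for $|\alpha|\le k$, and the same chains with such types. The group $\Gamma'$ acts on all these chains by construction. So it is good for all sets of size at most $k+1$.
\end{proof}

\subsection{Wrapping up}

\begin{proof}[Proof of Proposition~\ref{prop:girth}]
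Take $\Gamma$ from Lemma~\ref{lem:good}. The vertices of color $i$ are the left cosets of $\Gamma_{[n]\setminus\{i\}}$. Two distinct vertices are adjacent if they intersect. The mark of $x\Gamma_{[n]\setminus\{i\}}$ is the $i$'th coordinate of the image of $x$ in $\mathbb Z_2^n$, which does not depend on the representative $x$.

The $n$ cosets that contain a given $x\in\Gamma$ form a facet, which determines $x$ by Lemma~\ref{lem:cap}. The map $x\mapsto xa_i$ changes only the vertex of color $i$, and flips its mark. So these facets form a balanced pseudo-cube.

Suppose that $v_1,\ldots,v_r$ is a hole with $r\le\ell$. Let $\beta_j$ be $[n]$ without the color of $v_j$, and view $v_j$ as a copy $C_j$ of $\Cay(\beta_j)$. Start with disjoint copies, and glue $C_j$ to $C_{j+1}$ along $v_j\cap v_{j+1}$ for $j<r$ only. Each overlap is a single component by Lemma~\ref{lem:cap}. Since $r\ge4$, we have $v_{j-1}\cap v_{j+1}=\emptyset$. So the result is a chain, in which $C_1$ and $C_r$ are disjoint.

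Choose $x_j\in v_j\cap v_{j+1}$ for $0<j<r$, and $x_0=x_r\in v_r\cap v_1$. Let $w_j$ be a word over $\beta_j$ with $x_{j-1}w_j=x_j$. The word $w_1\cdots w_r$ equals $1$ in $\Gamma$, and it moves a vertex of $C_1$ into $C_r$. This contradicts goodness for $[n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $W$ be the graph of Proposition~\ref{prop:girth} with $4n$ colors and $\ell=4nk$. The problem $P(W)$ is hard by Proposition~\ref{prop:hard}. The union $Z$ of any $k$ cliques has at most $\ell$ vertices, so it induces a chordal graph. The subproblem $P(W,Z)$ is easy by Proposition~\ref{prop:easy}.
\end{proof}

\section{Hiding a Pseudo-cube}\label{sec:hide}

The goal of this section is the following statement.

\begin{prop}\label{prop:hide}
For every $n\ge2$ there is a countable chordal $n$-graph $M_n$ with the following property. For every $r$, there are finite $n$-graphs $A$ and $B$ such that
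\[
A\equiv_r M_n\equiv_r B,
\]
the graph $A$ is chordal, and $B$ contains a balanced pseudo-cube. All three have facets.
\end{prop}

\subsection{Outline}

Why not take $B$ to be the graph of Proposition~\ref{prop:girth}? The reason is that a short sentence says that every concept has a neighbor in every direction. A finite class that satisfies it is a pseudo-cube. Placing a large chordal graph next to $B$ does not help. The facets through any one vertex of the pseudo-cube form a pseudo-cube of dimension $n-1$, and a sentence can point to them. For the same reason, balls of radius one are already hard, so the usual locality theorems of first-order logic do not apply directly.

We therefore grow deep tree-like graphs on \emph{every} clique. Padding structures to make them equivalent is a familiar theme in finite model theory; see e.g.\ \citet{rossman} and \citet{otto}. Here the padding has to be finite and create no holes, so it has a boundary that sentences can detect.

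To separate the boundary from the interior, we let the depth and the length of the shortest hole tend to infinity. In the limit, the interior is a chordal graph that branches everywhere. All such graphs are equivalent, whether or not they came from a pseudo-cube. It then remains to match the boundaries.

\subsection{Rich Graphs}

An $n$-graph $M$ is \emph{rich} if for every clique $\sigma$, every color $i$ missing from $\sigma$ and every mark $b$, infinitely many components of $M-\sigma$ contain a vertex with color $i$ and mark $b$ that is adjacent to all of $\sigma$.

\begin{lemma}[Rich Chordal Graphs Look Alike]\label{lem:rich}
Let $M,M'$ be rich chordal $n$-graphs, and let $v\in M$. Every isomorphism between finite closed subsets of $M$ and $M'$ extends to another such isomorphism whose domain contains $v$.
\end{lemma}

\begin{proof}
Let $f$ be the isomorphism and $K$ its domain. By Lemma~\ref{lem:order}, there is a finite closed $L\supseteq K\cup\{v\}$. The set $K$ is closed in the graph induced on $L$, so the same lemma orders $L\setminus K$. We extend $f$ in this order and keep its range $R$ closed.

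The neighbors of the next vertex $u$ in the current domain form a clique $\sigma$. By richness, there is $u'$ with the color and mark of $u$, adjacent to all of $f(\sigma)$, whose component in $M'-f(\sigma)$ misses $R$. Set $f(u)=u'$. Every path from $u'$ to $R$ first meets $R$ in $f(\sigma)$. Hence the neighbors of $u'$ in $R$ are exactly $f(\sigma)$, and $R\cup\{u'\}$ is closed.
\end{proof}

\subsection{Padding}

For a finite $n$-graph $G$, define $\Phi(G)$ as follows. For every clique $\sigma$ of $G$, every color missing from $\sigma$ and every mark, add one new vertex $w$ with this color and mark, adjacent exactly to $\sigma$. Call $\pi(w)=\sigma$ the set of \emph{parents} of $w$.

In $\Phi^N(G)$, the vertices of $G$ have \emph{height} $N$, and those added in round $j$ have height $N-j$. For every $t<N$, two properties are immediate.
\begin{enumerate}
\item[(P1)] A vertex $w$ of height $t$ has no neighbor of height $t$. Its higher neighbors are exactly the clique $\pi(w)$.
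\item[(P2)] For every clique $\sigma$ of vertices higher than $t$, every missing color and every mark, exactly one vertex $w$ of height $t$ has this color and mark and $\pi(w)=\sigma$.
\end{enumerate}

\begin{lemma}\label{lem:pad}
Every hole of $\Phi^N(G)$ lies in $G$. Distinct vertices with the same set of parents $\sigma$ lie in different components of $\Phi^N(G)-\sigma$.
\end{lemma}

\begin{proof}
If a lowest vertex of a hole had height less than $N$, its two neighbors on the hole would be adjacent by (P1).

Now let $\pi(w)=\sigma$. Let $D$ consist of $w$ and its descendants, all of which are lower than $w$. We show by downward induction on height that $\pi(u)\subseteq D\cup\sigma$ for all $u\in D$. This holds for $w$. Any other $u\in D$ has a parent $p\in D$. Another parent $p'$ of $u$ is adjacent to $p$. So either $p\in\pi(p')$, which gives $p'\in D$, or $p'\in\pi(p)\subseteq D\cup\sigma$.

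It follows that all neighbors of $D$ lie in $D\cup\sigma$. So $w$ is the unique highest vertex of its component.
\end{proof}

\subsection{The Limit}

Fix a non-principal ultrafilter on the integers $N\ge4$. ``Almost all $N$'' refers to this ultrafilter.

\begin{fact}[See \citealp{ck}]\label{fact:ultra}
Consider an ultraproduct of structures in a countable vocabulary.
\begin{enumerate}
\item A formula holds for a tuple iff it holds for its representatives for almost all $N$ (\L o\'s's theorem).
\item A countable set of formulas, with parameters and countably many variables, has a solution if each finite subset has one (saturation).
\item Some countable substructure satisfies the same sentences as the ultraproduct (the L\"owenheim--Skolem theorem).
\end{enumerate}
\end{fact}

Let $G_N$ be the graph of Proposition~\ref{prop:girth} with $\ell=N$, and set
\[
A_N=\Phi^N(\emptyset),\qquad B_N=\Phi^N(G_N).
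\]
Add a predicate ``the height is $t$'' for every integer $t\ge0$, and let $A^*,B^*$ be the two ultraproducts. A vertex is \emph{low} if it satisfies one of the height predicates, and \emph{high} otherwise. High vertices count as higher than every $t$. By \L o\'s's theorem and Lemma~\ref{lem:pad}, both graphs are chordal and satisfy (P1) and (P2) for every $t$. In particular, $\pi(w)$ is defined for every low $w$.

\begin{lemma}\label{lem:high}
In each of $A^*$ and $B^*$, the high vertices induce a rich chordal graph.
\end{lemma}

\begin{proof}
Chordality passes to induced subgraphs. Let $\sigma$ be a clique of high vertices, represented by cliques $\sigma_N$. Let $t_N$ be the least height in $\sigma_N$, or $N$ if $\sigma$ is empty. Every fixed integer is smaller than $t_N$ for almost all $N$.

Fix a missing color and a mark. For $j\ge1$, let $w^j$ be represented by the vertices of height $t_N-j$ with this color and mark and with parents $\sigma_N$. Each $w^j$ is high and adjacent to all of $\sigma$. By Lemma~\ref{lem:pad} and \L o\'s's theorem, no finite path that avoids $\sigma$ joins two of them.
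\end{proof}

\begin{lemma}[The Limits are Equivalent]\label{lem:equiv}
For every $r$, we have $A^*\equiv_rB^*$.
\end{lemma}

\begin{proof}
A \emph{match} is a bijection $f:D\to D'$ between countable subsets of $A^*$ and $B^*$ with three properties.
\begin{itemize}
\item[--] It preserves colors, marks and heights, and maps high vertices to high vertices.
\item[--] On high vertices, it is an isomorphism between finite closed subsets of the two graphs of Lemma~\ref{lem:high}.
\item[--] For every low $w\in D$, we have $\pi(w)\subseteq D$ and $f(\pi(w))=\pi(f(w))$.
\end{itemize}
By (P1), a match preserves adjacency and non-adjacency. The empty map is a match. We show that every match extends to any given $w\in A^*$. The argument for $B^*$ is identical, and together they give Duplicator a strategy.

If $w$ is high, apply Lemma~\ref{lem:rich}. Assume that $w$ is low. Set $w_0=w$. As long as $w_j$ has a low parent, let $w_{j+1}$ be its lowest parent. Since $\pi(w_j)$ is a clique,
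\[
\pi(w_j)\subseteq\{w_{j+1}\}\cup\pi(w_{j+1}).
\]
This has two consequences. First, the set of high parents of $w_j$ grows with $j$, so the union $\tau$ of these sets is a finite clique. Second, since the heights of the $w_j$ strictly increase, every low parent of $w_j$ equals $w_l$ for some $l>j$. Extend $f$ to $\tau$ by Lemma~\ref{lem:rich}. If some $w_j$ lies in $D$, so do all later ones. There are thus two cases.

\smallskip
\emph{Only finitely many $w_j$ lie outside $D$.} Add them from the highest to the lowest. When $w_j$ is reached, its parents are in the domain. Map it to the vertex with its height, color and mark and with parents $f(\pi(w_j))$, which exists by (P2). This vertex is not yet in the range, because by uniqueness in (P2) its preimage could only be $w_j$.

\smallskip
\emph{The sequence is infinite and avoids $D$.} We seek $y_0,y_1,\ldots\in B^*$ such that for all $j$:
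\begin{enumerate}
\item[(a)] $y_j$ has the height, color and mark of $w_j$;
\item[(b)] $\pi(y_j)$ is obtained from $\pi(w_j)$ by applying $f$ on $\tau$ and replacing each $w_l$ by~$y_l$;
\item[(c)] $y_j\ne d$ for every $d\in D'$.
\end{enumerate}
Then $w_j\mapsto y_j$ extends the match. Each height is a fixed integer, so these are countably many first-order conditions. By saturation, it suffices to satisfy finitely many of them.

Choose $l$ so that the selected conditions mention only the variables $y_0,\ldots,y_{l-1}$, and $\tau\subseteq\pi(w_l)$. By Lemma~\ref{lem:high}, infinitely many high vertices $z$ have the color of $w_l$ and are adjacent to all of $f(\tau)$. Pick one, and let it serve as the image of $w_l$. Define $y_{l-1},\ldots,y_0$ in this order by (P2), so that (a) holds and the parents of $y_j$ are the images of
\[
\pi(w_j)\setminus\{w_{l+1},w_{l+2},\ldots\}.
\]
These images form a clique. Indeed, $f(\tau)\cup\{z\}$ is a clique, and if $w_i\in\pi(w_j)$ with $i<l$, then all higher members of $\pi(w_j)$ are parents of $w_i$. The selected conditions of type (b) hold, because they involve none of $w_l,w_{l+1},\ldots$.

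Finally, $y_j$ determines the image of $w_{j+1}$, which is its parent of the appropriate color. So each $y_j$ determines $z$. Each condition of type (c) therefore excludes at most one $z$, and some choice satisfies all the selected ones.
\end{proof}

\subsection{Wrapping up}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Let $M_n$ be a countable substructure of $B^*$ that satisfies the same sentences, and forget the heights. It is chordal and has a facet. By Facts~\ref{fact:ef} and~\ref{fact:ultra} and Lemma~\ref{lem:equiv}, almost all $N$ satisfy
\[
A_N\equiv_rA^*\equiv_r M_n\equiv_r B^*\equiv_rB_N .
\]
Take such an $N\ge n$. The graph $A_N$ has a facet and is chordal by Lemma~\ref{lem:pad}. The graph $B_N$ contains the balanced pseudo-cube of $G_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
Apply Proposition~\ref{prop:hide} with $4n$ colors and $r=4nq$. Let $P=P(B)$ and $P'=P(A)$, with narrow values in regression. Now use Proposition~\ref{prop:easy}, Proposition~\ref{prop:hard} and Lemma~\ref{lem:transfer}.
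\end{proof}

\section{Learnability $\not\equiv$ Finite VC-like Dimension}\label{sec:final}

One construction fools finitely many scales. We handle all scales by diagonalization.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Suppose that a VC-like dimension controls the sample complexity of finite problems. Applying this to the family of all easy finite problems gives integers $d_s$ such that $\dim_s\le d_s$ on all of them.

For every $n$, we find a finite problem $P_n$ with $m_{P_n}(1/10)\ge n$ and $\dim_s(P_n)\le d_s$ for all $s\le n$. If the dimension has bounded witnesses, use Theorem~\ref{thm:local} with $k=\max_{s\le n}k(s,d_s+1)$. A witness for $\dim_s(P_n)>d_s$ would lie in an easy subproblem, which is impossible. If the dimension is first-order, use Theorem~\ref{thm:twins} with enough quantifiers and margins for the $n$ sentences ``$\dim_s\ge d_s+1$''.

Each $P_n$ is learnable by Proposition~\ref{prop:easy}, so its dimensions are finite. Hence $\sup_n\dim_s(P_n)<\infty$ for every $s$. But $\sup_nm_{P_n}(1/10)=\infty$, a contradiction.
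\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Suppose that a VC-like dimension characterizes learnability. We construct a non-learnable problem whose dimension is finite at every scale.

\smallskip
\emph{First-order dimensions.} We choose finite graphs $B_2,B_3,\ldots$ in stages $s=1,2,\ldots$. At the start of stage $s$, the graphs $B_n$ with $n\le s$ are known. Consider the system
\[
W^s=(B_2,\ldots,B_s,M_{s+1},M_{s+2},\ldots).
\]
The problem $P(W^s)$ is learnable by Proposition~\ref{prop:easy}, so $d_s=\dim_s(P(W^s))$ is finite. Let $q_s$ be at least the number of quantifiers in the sentence ``$\dim_s\ge d_s+1$'', and at least all earlier $q_j$. By Proposition~\ref{prop:hide}, choose a finite $B_{s+1}\equiv_{(s+1)q_s}M_{s+1}$ that contains a balanced pseudo-cube.

In regression, fix $\theta$ outside the countable set of all margins. At stage $s$, freeze $B_2,\ldots,B_s$, and choose $\eta$ for the margins of scale $s$, no larger than at earlier stages. Give narrow values to the other pieces of $W^s$ and to $B_{s+1}$.

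Let $W=(B_2,B_3,\ldots)$. For every $s$, Lemma~\ref{lem:transfer} applies to $W$ and $W^s$ with $q=q_s$. So $\dim_s(P(W))\le d_s$. By Proposition~\ref{prop:hard}, the problem $P(W)$ is not learnable.

\smallskip
\emph{Bounded witnesses.} Let $W_n$ be the graph of Proposition~\ref{prop:girth} with $\ell=n^2$, and let $W=(W_n)_{n\ge2}$. Write $T_n$ for the set of vertices in the pieces of index at least $n$. We claim that for every scale $s$ and every finite union $F$ of pieces, some $n$ satisfies $\dim_s(P(W,F\cup T_n))<\infty$.

Suppose not. For $d=1,2,\ldots$, choose $n_d\ge k(s,d)$ larger than the indices of all pieces used so far. Choose a witness for $\dim_s\ge d$ with at most $k(s,d)$ members in $P(W,F\cup T_{n_d})$. Let $Z$ be the union of $F$ and the cliques of all these witnesses. Outside $F$, the set $Z$ has at most $n^2$ vertices in each $W_n$, so it is chordal there. Thus $P(W,Z)$ is learnable, although its dimension at scale $s$ is infinite. This proves the claim.

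Now choose $i_1<i_2<\cdots$ so that $i_s$ is at least the index given by the claim for scale $s$ and $F=W_{i_1}\cup\cdots\cup W_{i_{s-1}}$. Let $Z'$ be the union of all the $W_{i_s}$. Since $Z'\subseteq F\cup T_{i_s}$, monotonicity gives $\dim_s(P(W,Z'))<\infty$ for every $s$. By Proposition~\ref{prop:hard}, the problem $P(W,Z')$ is not learnable.
\end{proof}

\end{document}
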